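\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CW}{\mathcal{W}_1}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\GNN}{\mathcal{G}_{NN}}
\newcommand{\DNN}{\mathcal{D}_{NN}}
\newcommand{\DNNS}{\mathcal{D}_{NN}^{\Sigma}}
\newcommand{\hmu}{\widehat{\mu}_n}
\newcommand{\hrho}{\widehat{\rho}_m}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{An Elementary Proof of the Statistical Guarantees\\ of Group-Invariant GANs}
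\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group-invariant generative adversarial networks (GANs) build a known symmetry of the data into both of their networks. Chen, Katsoulakis, Rey-Bellet and Zhu bounded the Wasserstein-1 error of such a GAN, for a finite group $\Sigma$ and $n$ samples in $\R^d$, by a multiple of $(|\Sigma|n)^{-1/(d+s)}$ plus a lower-order term, for every $s>0$. We give a short, self-contained proof of their theorem. It uses no entropy integral, no pseudo-dimension and no imported approximation theorem. Both networks are written down explicitly, and the only probabilistic input is the variance of a binomial variable. The argument also yields a non-asymptotic bound whose constant does not depend on the group. It needs no hypothesis on a fundamental domain, and it lowers the number of noise samples from $n^{2+2/d}\log^3 n$ to $n^{1+3/d}$.
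\end{abstract}

\section{Introduction}

Generative adversarial networks \cite{goodfellow} learn to sample from a distribution by training a generator against a discriminator. Many distributions of interest are unchanged by a group of transformations, such as rotations of an image. Networks that respect the symmetry have been observed to need less data \cite{dey,birrell}.

Chen, Katsoulakis, Rey-Bellet and Zhu \cite{CKRZ} gave a statistical guarantee for these models. Let $\mu$ be a distribution on a compact subset of $\R^d$, $d\ge2$, that is invariant under a finite group $\Sigma$. Train an invariant GAN on $n$ samples from $\mu$ and $m\gtrsim n^{2+2/d}\log^3n$ samples from a scalar noise source $\rho$. Their main theorem \cite[Theorem 1]{CKRZ} provides architectures with $O(n\log n)$ weights for which the generated distribution satisfies
\begin{equation}\label{eq:intro}
\E\left[\CW(S^\Sigma[(g^*_{n,m})_\sharp\rho],\mu)\right]\le C\,(|\Sigma|n)^{-\frac1{d+s}}+o\big(n^{-\frac1{d+s}}\big)
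\end{equation}
for every $s>0$, with $C$ independent of $\Sigma$ and $n$. The proof splits the error into four terms and bounds each by a substantial result from approximation theory or empirical process theory.

We prove the same theorem, within the same network budgets, from first principles. The main observation concerns the generator. A network with scalar input and two hidden layers of width $O(\sqrt n)$ can visit any $n$ prescribed points, so it can fit the data. Yet \emph{every} network of this shape traces a polygonal curve with only $O(n)$ edges. In a bounded domain the curve has length $O(n)$, and this alone controls the error due to sampling the noise. The complexity of the discriminator class then never has to be measured. It is enough that the discriminators are bounded and that they include the group averages of certain minima of cones.

Section~\ref{sec:related} compares the argument with earlier work, and Section~\ref{sec:setup} fixes the setting. The main theorem is derived from five lemmas in Section~\ref{sec:euclidean}. Section~\ref{sec:manifold} records a consequence for low-dimensional targets, and Section~\ref{sec:conclusion} discusses the scope of the method. The lemmas are proved in full in Section~\ref{sec:proofs}.

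\section{Related work}\label{sec:related}

The only earlier proof of \eqref{eq:intro} that we know is the one in \cite{CKRZ}, which adapts the analysis of ordinary GANs by Huang et al.\ \cite{huang}. We keep a four-term decomposition like theirs and change the tools as follows.

\begin{center}\small
\begin{tabular}{@{}lp{6.6cm}p{4.9cm}@{}}
\toprule
Error & Used in \cite{CKRZ} & Used here\\
\midrule
Discriminator & Yarotsky's approximation theorem \cite{yarotsky} & a minimum of cones\\
Generator & a spline representation lemma \cite{yang}, a coupling, and a Lipschitz bound on the discriminators & a sum of trapezoids\\
Target & Rademacher complexity, Dudley's entropy integral, and three covering lemmas & binomial variance on dyadic cubes\\
Source & pseudo-dimension of deep networks \cite{bartlett} and the associated uniform law \cite{huang} & binomial variance on intervals\\
\bottomrule
\end{tabular}
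\end{center}

Most ingredients of the last column are known in other contexts. Minima of cones go back to McShane \cite{mcshane}. They were realized as ReLU networks by Beck, Jentzen and Kuckuck \cite{beck}, and with logarithmic depth by Jentzen and Riekert \cite{jentzen}. Lemma~\ref{lem:disc} is their construction. Fitting $n$ pieces with two layers of width $O(\sqrt n)$, by arranging the pieces in $\sqrt n$ blocks, is an idea we take from \cite{shen,daubechies,yang}. Matching noise samples directly to data samples, with an error decomposition to suit, appears in the work of Liu et al.\ \cite{liu} on bidirectional GANs. Generators with scalar input are studied as paths through the data in \cite{stephanovitch}. Our bound on the source error combines the standard count of linear pieces \cite{telgarsky} with the bracketing step in the textbook proof of the Glivenko--Cantelli theorem.

The dyadic bound for empirical measures is due to Dudley \cite{dudley}; see also \cite{weed}, and \cite{chakraborty} for its use with GANs. Folding the samples into a fundamental domain comes from \cite{chen,CKRZ}. The gain from symmetry is expressed through the volume of a quotient in \cite{sannai} and, for Wasserstein estimation on manifolds by spectral methods, in \cite{tahmasebi}. We fold into the classical Dirichlet domain.

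What we add is the use of curve length in place of pseudo-dimension, a short gluing argument for the generator, and the use of convexity to make the remainder uniform in the group. The references above are given for credit; none of their results is assumed below.

\section{Background and problem setup}\label{sec:setup}

\subsection{Integral probability metrics}

Let $\CX\subset\R^d$ be compact, $d\geq 2$, and let $\Omega$ be its convex hull. For a class $\Gamma$ of functions on $\Omega$ and probability measures $\nu,\nu'$ on $\Omega$, put
\[
d_\Gamma(\nu,\nu')=\sup_{f\in\Gamma}\big\{\E_\nu[f]-\E_{\nu'}[f]\big\}.
\]
When $\Gamma=\Lip_H$ is the class of $H$-Lipschitz functions, $d_\Gamma=H\,\CW$, where $\CW$ is the Wasserstein-1 distance. We use only this dual description of $\CW$.

\subsection{Group actions and symmetrization operators}

\begin{assumption}\label{ass:group}
The group $\Sigma$ is finite. It acts on $\CX$ through matrices, $\sigma x=R_\sigma x$, and the action preserves Euclidean distances in $\CX$.
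\end{assumption}

This is Assumption 1 of \cite{CKRZ}. Their Assumption 2, on the separation and covering numbers of a fundamental domain, will not be needed. By linearity $\Sigma$ acts on $\Omega$, and by polarization it preserves distances there too. We write $\kappa$ for the number of distinct maps $\sigma:\CX\to\CX$, so that $\kappa=|\Sigma|$ when the action is faithful. Functions and measures are symmetrized by
\[
S_\Sigma[f]=\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}f\circ\sigma,\qquad
S^\Sigma[\nu]=\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\sigma_\sharp\nu,
\]
where $\sharp$ denotes push-forward. We have $\E_{S^\Sigma[\nu]}[f]=\E_\nu[S_\Sigma[f]]$, and $S_\Sigma$ maps $\Lip_1$ into itself. Hence
\begin{equation}\label{eq:contraction}
\CW(S^\Sigma[\nu],S^\Sigma[\nu'])\le\CW(\nu,\nu').
\end{equation}

\subsection{Network architecture for group-invariant GANs}

As in \cite{CKRZ}, $\NN(W,L,N)$ is the class of ReLU networks with width at most $W$, at most $L$ hidden layers, and at most $N$ nonzero weights and biases. We omit $N$ when it is unrestricted. Given $n\ge2$, let $k$ be the least power of two with $k\ge n\log n$, and set
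\begin{equation}\label{eq:sizes}
W_1=2dk,\quad L_1=1+\log_2k,\quad N_1=9dk,\qquad W_2=8d\lceil\sqrt n\,\rceil,\quad L_2=2.
\end{equation}

\begin{definition}[Discriminators and generators]\label{def:networks}
Let $\DNN=\NN(W_1,L_1,N_1)$. The invariant discriminators $\DNNS$ are the functions $S_\Sigma[\phi]$, $\phi\in\DNN$, with output clipped to $[-M,M]$, where $M=1+\sqrt d$. The generators are $\GNN=\{g\in\NN(W_2,L_2):g(\R)\subset\Omega\}$. The invariant generator associated with $g$ turns a source $\rho$ into $S^\Sigma[g_\sharp\rho]$.
\end{definition}

Let the target $\mu$ be a $\Sigma$-invariant probability measure on $\CX$, and let the source $\rho$ be an absolutely continuous probability measure on $\R$. Let $\hmu$ and $\hrho$ be the empirical measures of i.i.d.\ samples $x_1,\dots,x_n\sim\mu$ and $z_1,\dots,z_m\sim\rho$. The trained generator $g^*_{n,m}$ is any measurably chosen minimizer over $\GNN$ of the loss
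\[
\CL(g)=d_{\DNNS}(S^\Sigma[g_\sharp\hrho],\hmu).
\]
If the infimum is reached only to within $\eta$, then $\eta$ is added to the bound in Lemma~\ref{lem:gen} and nothing else changes.

\begin{remark}[Two conventions]
Definition~\ref{def:networks} spells out two conventions that \cite{CKRZ} uses without repeating them in the statement of the theorem.

The clipping is introduced there in the proof of Lemma 6. Without it the discriminator class is closed under scaling, and $\CL$ takes only the values $0$ and $\infty$. The level $M$ is immaterial, since changing it multiplies $\CL$ by a constant.

The generated laws are treated in \cite{CKRZ} as measures on $\CX$, and \cite{huang} imposes the range constraint explicitly. We write $\Omega$ because, for nonconvex $\CX$, the generator built in \cite{CKRZ} runs along segments between data points, as ours does. Some range constraint is necessary: for $\mu=\delta_0$, the network $g(z)=\max\{z-\max_jz_j,0\}\,v$ has zero loss however large the vector $v$ is.
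\end{remark}

\subsection{Notation}

We write $t_+=\max\{t,0\}$, applied coordinatewise to vectors. Constants implied by $\lesssim$ depend only on $d$. For $t\ge1$ define the rates
\[
\omega_1(t)=t^{-1/2},\qquad\omega_2(t)=t^{-1/2}\log(2t),\qquad\omega_a(t)=t^{-1/a}\quad(a=3,4,\dots).
\]

\section{Learning distributions in Euclidean spaces}\label{sec:euclidean}

A dilation of $\R^d$ commutes with the action, preserves the network sizes and the loss, and rescales $\CW$. Leaving aside the trivial case of a single point, we therefore assume in all lemmas and proofs that
\[
H=\diam(\CX)=1.
\]
Then $\Omega$ lies in an axis-parallel unit cube $Q$, and $\CW=d_\CF$, where $\CF$ is the class of $1$-Lipschitz functions $\Omega\to[0,1]$. For $f\in\CF$, let $\mathcal U(f)$ be the set of $\phi\in\DNN$ with $f\le\phi\le M$ on $\Omega$.

\begin{lemma}[Error decomposition]\label{lem:decomp}
We have
\begin{align*}
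\CW(S^\Sigma[(g^*_{n,m})_\sharp\rho],\mu)\le{}&
\underbrace{\sup_{f\in\CF}\,\inf_{\phi\in\mathcal U(f)}\,\max_{\CX}\,(\phi-f)}_{\text{discriminator error }\Delta_1}
+\underbrace{\CL(g^*_{n,m})}_{\text{generator error }\Delta_2}\\
&+\underbrace{\CW(S^\Sigma[\hmu],\mu)}_{\text{target error }\Delta_3}
+\underbrace{\sup_{g\in\GNN}\CW(g_\sharp\rho,g_\sharp\hrho)}_{\text{source error }\Delta_4}.
\end{align*}
\end{lemma}

Neither of the two statistical terms involves the discriminators. The next four lemmas treat the terms in order.

\begin{lemma}[Discriminator approximation error]\label{lem:disc}
$\Delta_1\le4d\,k^{-1/d}$.
\end{lemma}

\begin{lemma}[Generator approximation error]\label{lem:gen}
If $m\ge n$, then $\Delta_2\le Mn/m$ almost surely.
\end{lemma}

\begin{lemma}[Statistical error from the target]\label{lem:target}
$\E[\Delta_3]\lesssim\omega_d(\kappa n)+\omega_{d-1}(n)$.
\end{lemma}

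\begin{lemma}[Statistical error from the source]\label{lem:source}
$\E[\Delta_4]\lesssim(n/m)^{1/3}$.
\end{lemma}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\CX\subset\R^d$, $d\ge2$, be compact and satisfy Assumption~\ref{ass:group}. Let $\mu$ be $\Sigma$-invariant on $\CX$, let $\rho$ be absolutely continuous on $\R$, and let $\Gamma=\Lip_H$. The architectures of Definition~\ref{def:networks} have $N_1\lesssim n\log n$, $L_1\lesssim\log n$ and $W_2^2L_2\lesssim n$. For all $n\ge2$ and $m\ge1$,
\begin{equation}\label{eq:sharp}
\E\left[d_\Gamma(S^\Sigma[(g^*_{n,m})_\sharp\rho],\mu)\right]\lesssim H\diam(\CX)\left[\omega_d(\kappa n)+\omega_{d-1}(n)+(n\log n)^{-1/d}+\Big(\frac nm\Big)^{1/3}\right].
\end{equation}
In particular, if $m\gtrsim n^{1+3/d}$, and hence if $m\gtrsim n^{2+2/d}\log^3n$, then for every $s>0$
\begin{equation}\label{eq:original}
\E\left[d_\Gamma(S^\Sigma[(g^*_{n,m})_\sharp\rho],\mu)\right]\le C_{d,s}\,H\diam(\CX)\left(\frac1{|\Sigma|n}\right)^{\frac1{d+s}}+o\big(n^{-\frac1{d+s}}\big),
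\end{equation}
where $C_{d,s}$ depends only on $d$ and $s$.
\end{theorem}

\begin{proof}
The size bounds follow from \eqref{eq:sizes} and $k\le2n\log n$. If $m<n$, then \eqref{eq:sharp} holds because $\CW\le1$. If $m\ge n$, it follows from Lemmas~\ref{lem:decomp}--\ref{lem:source} and $n/m\le(n/m)^{1/3}$.

When $m\gtrsim n^{1+3/d}$, the last three terms of \eqref{eq:sharp} are $O(n^{-1/d})=o(n^{-1/(d+s)})$. Also $t^{1/(d+s)}\omega_d(t)$ is bounded on $[1,\infty)$ and tends to zero at infinity. The boundedness gives \eqref{eq:original} when $\kappa=|\Sigma|$. For an unfaithful action, the decay shows that $\omega_d(\kappa n)$ can be absorbed into the remainder.
\end{proof}

\begin{remark}[Data efficiency]
Inequality \eqref{eq:original} is the conclusion of \cite[Theorem 1]{CKRZ}. As the last line of the proof shows, its remainder can absorb the whole error, so by itself it does not isolate the benefit of symmetry. Inequality \eqref{eq:sharp} does. Its last three terms do not depend on $\Sigma$, and they are $o(\omega_d(n))$ once $m/n^{1+3/d}\to\infty$. For a faithful action in dimension $d\ge3$ the leading term is thus $(|\Sigma|n)^{-1/d}$, with no loss in the exponent. A reader who wants only \eqref{eq:original} may skip Step 2 in Section~\ref{sec:target} and use $F=\Omega$ with $|\CA_j|\le2^{jd}$.
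\end{remark}

\begin{remark}[Bounded weights]
The proof applies verbatim to any subclass of $\DNNS$ that contains the symmetrizations of the networks \eqref{eq:cones} below. In our normalization those networks are $\sqrt d$-Lipschitz, and their parameters are at most $\max\{1,\sup_{x\in\CX}\|x\|_\infty\}$ in absolute value. Either constraint may therefore be imposed on the discriminators.
\end{remark}

\section{Target distributions with low-dimensional structure}\label{sec:manifold}

The exponent $1/d$ arises only from counting grid cubes. The same networks therefore adapt to smaller sets. We keep the normalization $\diam(\CX)=1$.

\begin{theorem}\label{thm:low}
In the setting of Theorem~\ref{thm:main}, let $\CX_0\subset\CX$ be a compact set that meets every orbit, and let $d^*\ge2$ be an integer. Suppose that, for all small $\epsilon$, the set $\CX_0$ meets at most $A\epsilon^{-d^*}$ cubes of any grid of mesh $\epsilon$. If $n\to\infty$ and $m/n^{1+3/d^*}\to\infty$, then
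\[
\E\left[\CW(S^\Sigma[(g^*_{n,m})_\sharp\rho],\mu)\right]\lesssim\omega_{d^*}(n/A)+o(\omega_{d^*}(n)).
\]
\end{theorem}

\begin{proof}
Take $\epsilon=(|\Sigma|A/k)^{1/d^*}$ and pick a point of $\CX_0$ in each cube that it meets. The orbits of these points form a $\sqrt d\,\epsilon$-net of $\CX$ with at most $k$ elements, so \eqref{eq:net} below gives $\Delta_1\le2d\epsilon=o(n^{-1/d^*})$. Apply \eqref{eq:dyadic} with $F=\CX_0$. The finitely many levels to which the hypothesis does not apply contribute $O(n^{-1/2})=o(\omega_{d^*}(n))$. By \eqref{eq:sum}, the others contribute $\lesssim\omega_{d^*}(n/A)$. Finally, Lemmas~\ref{lem:gen} and~\ref{lem:source} give $\E[\Delta_2+\Delta_4]=o(n^{-1/d^*})$.
\end{proof}

A compact smooth submanifold of dimension $d^*$ is a finite union of Lipschitz images of $[0,1]^{d^*}$, so it satisfies the hypothesis for some $A$. The bound is $o(n^{-1/(d^*+s)})$ for every $s>0$, and so it also implies \cite[Theorem 2]{CKRZ}.

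\section{Conclusion and future work}\label{sec:conclusion}

The guarantee of \cite{CKRZ} follows from two explicit networks and one variance estimate. That theorem asserts the existence of suitable architectures, and we have used this freedom to choose a generator of depth two. A deep generator with the same number of weights can trace an exponentially long curve, so for such generators the pseudo-dimension argument of \cite{huang,CKRZ} retains an advantage. It would be interesting to have an equally direct argument in that case, and to determine how few noise samples suffice.

\section{Proofs of results related to Theorem~\ref{thm:main}}\label{sec:proofs}

Both statistical errors are controlled by one inequality. Let $\widehat\lambda_n$ be the empirical measure of $n$ i.i.d.\ samples from a law $\lambda$, and let $\CA$ be a finite measurable partition. Each $\widehat\lambda_n(B)$ has mean $\lambda(B)$ and variance at most $\lambda(B)/n$. By Cauchy--Schwarz,
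\begin{equation}\label{eq:cells}
\E\sum_{B\in\CA}\big|\widehat\lambda_n(B)-\lambda(B)\big|\le\sum_{B\in\CA}\sqrt{\lambda(B)/n}\le\sqrt{|\CA|/n}.
\end{equation}
The left side is also at most $2$.

\subsection{Proof of Lemma~\ref{lem:decomp}}

\begin{proof}
Write $g=g^*_{n,m}$ and $\nu=S^\Sigma[g_\sharp\hrho]$. By the triangle inequality and \eqref{eq:contraction},
\[
\CW(S^\Sigma[g_\sharp\rho],\mu)\le\Delta_4+\CW(\nu,S^\Sigma[\hmu])+\Delta_3.
\]
Let $f\in\CF$ and $\phi\in\mathcal U(f)$. Clipping does not alter $S_\Sigma[\phi]$ on $\Omega$. Since $\nu$ is invariant and $S^\Sigma[\hmu]$ is supported in $\CX$,
\[
\E_\nu[f]-\E_{S^\Sigma[\hmu]}[f]-\max_\CX(\phi-f)\le\E_\nu[\phi]-\E_{S^\Sigma[\hmu]}[\phi]
=\E_\nu[S_\Sigma[\phi]]-\E_{\hmu}[S_\Sigma[\phi]]\le\CL(g).
\]
Optimizing over $\phi$ and then over $f$ gives $\CW(\nu,S^\Sigma[\hmu])\le\Delta_1+\Delta_2$.
\end{proof}

\subsection{Bound for $\Delta_1$}

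\begin{proof}[Proof of Lemma~\ref{lem:disc}]
Given $f\in\CF$ and $p_1,\dots,p_k\in\CX$, put
\begin{equation}\label{eq:cones}
\phi(x)=\min_{i\le k}\big\{f(p_i)+\|x-p_i\|_1\big\}.
\end{equation}
A first layer of $2dk$ units computes the $k$ cones through $|t|=t_++(-t)_+$. Each of $\log_2k$ further layers halves their number through $\min\{a,b\}=a_+-(a-b)_+$, which holds for $a\ge0$. The first layer has at most $4dk$ nonzero parameters, the second at most $(3d+1)k$, and the rest of the network at most $3k$. So $\phi\in\DNN$.

For $x\in\Omega$ we have $|f(x)-f(p_i)|\le\|x-p_i\|_1\le\sqrt d$. Hence $f\le\phi\le M$ on $\Omega$, and $\phi(x)\le f(x)+2\|x-p_i\|_1$ for every $i$. Therefore
\begin{equation}\label{eq:net}
\Delta_1\le2\max_{x\in\CX}\,\min_{i\le k}\|x-p_i\|_1.
\end{equation}
Cut $Q$ into $\lfloor k^{1/d}\rfloor^d\le k$ equal cubes; their side is at most $2k^{-1/d}$. Choose a point $p_i\in\CX$ in each cube that meets $\CX$, repeating points to make $k$ in all. Then \eqref{eq:net} gives $\Delta_1\le4dk^{-1/d}$.
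\end{proof}

\subsection{Bound for $\Delta_2$}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
\textbf{Step 1: a function with small loss.} Almost surely the $z_j$ are distinct. Sort them and cut the list into $n$ consecutive runs, of sizes $m_i\in\{\lfloor m/n\rfloor,\lceil m/n\rceil\}$. Choose trapezoids $\beta_i:\R\to[0,1]$, with four breakpoints each and supported on disjoint compact intervals, such that $\beta_i=1$ on the $i$th run. The function
\[
g(z)=x_1+\sum_{i=1}^n\beta_i(z)\,(x_i-x_1)
\]
takes values in $\Omega$ and sends the $i$th run to $x_i$. Every $\psi\in\DNNS$ is invariant and bounded by $M$, so
\[
\CL(g)=\sup_{\psi\in\DNNS}\sum_{i=1}^n\Big(\frac{m_i}m-\frac1n\Big)\psi(x_i)\le\frac{Mn}m.
\]
It remains to show that $g\in\NN(W_2,2)$.

\textbf{Step 2: two layers suffice.} A compactly supported, continuous, piecewise affine function is a linear combination of the ramps $(z-t)_+$ at its breakpoints $t$. Put $q=\lceil\sqrt n\,\rceil$ and split the sum defining $g$ into at most $q$ blocks of at most $q$ consecutive terms. Then $g=x_1+\sum_bg_b$, where the $g_b$ are supported on disjoint compact intervals $I_b$. Each coordinate of $g_b$ is a combination of $4q$ ramps, with zero coefficients allowed. Move the coefficients inside the ramps by the identity
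\[
c\,(z-t)_+=\big(c_+\,(z-t)\big)_+-\big((-c)_+\,(z-t)\big)_+.
\]
This gives $g_b(z)=P\,\ell_b(z)_+$, where $\ell_b:\R\to\R^{8dq}$ is affine and $P$ is a matrix with entries $0,\pm1$ that \emph{does not depend on $b$}.

We now glue the $\ell_b$ into one path that returns to the origin between blocks. Pick a point in each component of $\R\setminus\bigcup_bI_b$. Let $u=\ell_b$ on $I_b$, let $u=0$ at the chosen points and beyond the two outermost ones, and interpolate linearly elsewhere. On $I_b$ we have $Pu_+=g_b$. Off these intervals, $u(z)=\theta\,\ell_b(e)$ for some $\theta\ge0$ and some endpoint $e$ of some $I_b$, so $Pu(z)_+=\theta\,g_b(e)=0$. Hence
\[
g=x_1+Pu_+\quad\text{on }\R.
\]
The path $u$ has at most $3q+1$ breakpoints, so it is computed by one hidden layer of that width. Thus $g$ has two hidden layers, of widths at most $3q+1$ and $8dq=W_2$.
\end{proof}

\subsection{Bound for $\Delta_3$}\label{sec:target}

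\begin{proof}[Proof of Lemma~\ref{lem:target}]
\textbf{Step 1: reduction to counting cubes.} Let $F\subset\Omega$ be any compact set that meets every orbit in $\CX$. Fix an ordering of $\Sigma$, and for $x\in\CX$ let $T(x)$ be the first of the points $\sigma x$ that lies in $F$. The map $T$ is Borel, and $\widehat\lambda_n=T_\sharp\hmu$ is an empirical measure of $\lambda=T_\sharp\mu$. Since $T$ moves points within their orbits, $S^\Sigma[\widehat\lambda_n]=S^\Sigma[\hmu]$ and $S^\Sigma[\lambda]=\mu$. So $\Delta_3\le\CW(\widehat\lambda_n,\lambda)$ by \eqref{eq:contraction}.

Take the nested dyadic partitions of $Q$ into cubes of side $2^{-j}$, $j\ge0$. Let $\CA_j$ consist of the nonempty intersections of $F$ with the cubes of level $j$. Fix a point in each cell of $\CA_j$, and let $\pi_j$ send the cell to that point. For $f\in\CF$ we have, uniformly on $F$,
\[
f=f\circ\pi_0+\sum_{j\ge1}(f\circ\pi_j-f\circ\pi_{j-1}).
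\]
The first term is constant. The $j$th summand is constant on each cell of $\CA_j$ and is at most $2^{1-j}\sqrt d$ in absolute value. Integrate against $\widehat\lambda_n-\lambda$, take the supremum over $f$, and apply \eqref{eq:cells}:
\begin{equation}\label{eq:dyadic}
\E[\Delta_3]\lesssim\sum_{j\ge1}2^{-j}\min\Big\{1,\sqrt{|\CA_j|/n}\Big\}.
\end{equation}

\textbf{Step 2: the gain from the group.} Dividing out the kernel of the action, we may assume $|\Sigma|=\kappa$. The matrices $R_\sigma$ are then distinct. Choose $v\in\R^d$ outside the proper subspaces $\ker(R_\sigma-R_\tau)^{\top}$, $\sigma\ne\tau$, and let
\[
F=\{x\in\Omega:\langle v,x\rangle\ge\langle v,\sigma x\rangle\text{ for all }\sigma\in\Sigma\}.
\]
This set is compact and convex, and it meets every orbit. For $\sigma\ne\tau$, the congruent copies $\sigma^{-1}F$ and $\tau^{-1}F$ overlap only within the hyperplane $\langle v,(R_\sigma-R_\tau)x\rangle=0$. All $\kappa$ copies lie in $Q$, so $\vol(F)\le1/\kappa$.

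The cubes of side $\epsilon=2^{-j}\le1/2$ that meet $F$ lie in $F+[-\epsilon,\epsilon]^d$. Build this set from $F$ by thickening in one coordinate direction at a time. The sets obtained are convex and stay in a cube of side $2$. Each thickening lengthens every nonempty section in its direction by $2\epsilon$, and so adds at most $2\epsilon\cdot2^{d-1}$ to the volume. Therefore $|\CA_j|\,\epsilon^d\le1/\kappa+d2^d\epsilon$, that is,
\begin{equation}\label{eq:count}
|\CA_j|\le2^{jd}/\kappa+d2^d\,2^{j(d-1)}.
\end{equation}

\textbf{Step 3: summation.} For an integer $a\ge1$ and $t\ge1$, splitting the sum at $2^j=t^{1/a}$ gives
\begin{equation}\label{eq:sum}
\sum_{j\ge1}2^{-j}\min\Big\{1,\sqrt{2^{ja}/t}\Big\}\le t^{-1/2}\sum_{j\ge1:\ 2^j\le t^{1/a}}2^{j(a/2-1)}+2t^{-1/a}\lesssim\omega_a(t).
\end{equation}
Insert \eqref{eq:count} into \eqref{eq:dyadic} and use the subadditivity of $y\mapsto\min\{1,\sqrt y\}$. The lemma follows from \eqref{eq:sum} with $(a,t)=(d,\kappa n)$ and $(a,t)=(d-1,n)$.
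\end{proof}

\subsection{Bound for $\Delta_4$}

\begin{proof}[Proof of Lemma~\ref{lem:source}]
Let $g\in\GNN$. Its first hidden layer is affine on each of at most $W_2+1$ intervals, and on each of these every unit of the second layer adds at most one breakpoint. So $g$ has at most $V=(W_2+1)^2\lesssim n$ affine pieces. Each piece traces a segment in $\Omega$, of length at most $1$. Hence for every $f\in\CF$, the function $h=f\circ g:\R\to[0,1]$ has total variation at most $V$.

As $\rho$ has no atoms, we can fix a partition $\CA$ of $\R$ into $N$ intervals of $\rho$-mass $1/N$. Let $\underline h$ equal $\inf_Ih$ on each $I\in\CA$. The oscillations of $h$ over these intervals add up to at most $V$, and $0\le\underline h\le h\le1$. Therefore
\[
\E_\rho[h]-\E_{\hrho}[h]\le\E_\rho[h-\underline h]+\E_\rho[\underline h]-\E_{\hrho}[\underline h]\le\frac VN+\sum_{I\in\CA}|\rho(I)-\hrho(I)|.
\]
The right side depends on neither $f$ nor $g$, so it bounds $\Delta_4$. Taking $N=\lceil(V^2m)^{1/3}\rceil$ and using \eqref{eq:cells},
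\[
\E[\Delta_4]\le\frac VN+\sqrt{\frac Nm}\le3\Big(\frac Vm\Big)^{1/3}\lesssim\Big(\frac nm\Big)^{1/3}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{bartlett} P.~L. Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20, 2019.

\bibitem{beck} C.~Beck, A.~Jentzen and B.~Kuckuck. Full error analysis for the training of deep neural networks. arXiv:1910.00121.

\bibitem{birrell} J.~Birrell, M.~A. Katsoulakis, L.~Rey-Bellet and W.~Zhu. Structure-preserving GANs. \emph{ICML}, 2022. arXiv:2202.01129.

\bibitem{chakraborty} S.~Chakraborty and P.~L. Bartlett. On the statistical properties of generative adversarial models for low intrinsic data dimension. arXiv:2401.15801.

\bibitem{chen} Z.~Chen, M.~A. Katsoulakis, L.~Rey-Bellet and W.~Zhu. Sample complexity of probability divergences under group symmetry. \emph{ICML}, 2023.

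\bibitem{CKRZ} Z.~Chen, M.~A. Katsoulakis, L.~Rey-Bellet and W.~Zhu. Statistical guarantees of group-invariant GANs. arXiv:2305.13517.

\bibitem{daubechies} I.~Daubechies, R.~DeVore, S.~Foucart, B.~Hanin and G.~Petrova. Nonlinear approximation and (deep) ReLU networks. \emph{Constr. Approx.} 55, 2022.

\bibitem{dey} N.~Dey, A.~Chen and S.~Ghafurian. Group equivariant generative adversarial networks. \emph{ICLR}, 2021.

\bibitem{dudley} R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.} 40, 1969.

\bibitem{goodfellow} I.~Goodfellow et al. Generative adversarial nets. \emph{NeurIPS}, 2014.

\bibitem{huang} J.~Huang, Y.~Jiao, Z.~Li, S.~Liu, Y.~Wang and Y.~Yang. An error analysis of generative adversarial networks for learning distributions. \emph{J. Mach. Learn. Res.} 23, 2022. arXiv:2105.13010.

\bibitem{jentzen} A.~Jentzen and A.~Riekert. Strong overall error analysis for the training of artificial neural networks via random initializations. arXiv:2012.08443.

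\bibitem{liu} S.~Liu, Y.~Yang, J.~Huang, Y.~Jiao and Y.~Wang. Non-asymptotic error bounds for bidirectional GANs. \emph{NeurIPS}, 2021. arXiv:2110.12319.

\bibitem{mcshane} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.} 40, 1934.

\bibitem{sannai} A.~Sannai, M.~Imaizumi and M.~Kawano. Improved generalization bounds of group invariant/equivariant deep networks via quotient feature spaces. arXiv:1910.06552.

\bibitem{shen} Z.~Shen, H.~Yang and S.~Zhang. Nonlinear approximation via compositions. \emph{Neural Networks} 119, 2019.

\bibitem{stephanovitch} A.~St\'ephanovitch, U.~Tanielian, B.~Cadre, N.~Klutchnikoff and G.~Biau. Optimal 1-Wasserstein distance for WGANs. arXiv:2201.02824.

\bibitem{tahmasebi} B.~Tahmasebi and S.~Jegelka. Sample complexity bounds for estimating probability divergences under invariances. arXiv:2311.02868.

\bibitem{telgarsky} M.~Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101.

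\bibitem{weed} J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli} 25, 2019.

\bibitem{yang} Y.~Yang, Z.~Li and Y.~Wang. On the capacity of deep generative networks for approximating distributions. \emph{Neural Networks} 145, 2022.

\bibitem{yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.

\end{thebibliography}

\end{document}
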